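# Minimax Rates for Gaussian Mixtures of Experts and the Limits of Algebraic Independence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ho, Yang and Jordan showed that algebraically independent experts give the pointwise rate $n^{-1/4}$, up to a logarithm, in Gaussian mixtures of experts with covariate-free gating. We study what this condition guarantees uniformly over mixing measures with at most $k\ge2$ atoms, in the distance $W_1$. Our main results concern experts whose mean and variance are linear in the parameters, with analytic features on a box and variance bounded away from zero. The minimax rate is $n^{-1/(8k-4)}$ if the variance features span the square of a nonzero combination of mean features. Otherwise it is $O(n^{-1/(8k-6)})$. For each $k$ we construct experts that attain the second rate although their pointwise rate is $n^{-1/4}$, up to a logarithm. We also construct algebraically independent experts for which no estimator improves on $n^{-1/(8k-10)}$. Outside this class of experts, algebraic independence guarantees no minimax exponent, already for $k=3$.

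**Keywords:** mixture of experts, minimax rate, algebraic independence, moment matching, Hermite polynomials.

## 1 Introduction

Finite mixtures have two kinds of estimation rates. A pointwise rate holds at a fixed mixing measure, with a constant that depends on it. A minimax rate must also hold when the true components are close together. Under second-order identifiability, the pointwise rate of an over-specified fit is $n^{-1/4}$ (Chen, 1995). For a scalar parameter and identifiability of order $2k$, Heinrich and Kahn (2018) obtained the minimax rate $n^{-1/(4k-2)}$; see also Wu and Yang (2020).

Gaussian components with unknown, unequal variances are harder. The minimax rate is $n^{-1/12}$ for $k=2$ (Hardt and Price, 2015) and $n^{-1/(8k-4)}$ in general (Nguyen et al., 2026, with weights bounded below; see also arXiv:2612.49006). The underlying fact is that $4k-2$ moments are sufficient (Kalai et al., 2010) and necessary (Gandhi and Borns-Weil, 2016).

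For mixtures of experts, Ho, Yang and Jordan (2019), henceforth HYJ, found that covariates can remove the interaction between means and variances. Their *algebraic independence* condition restores the pointwise rate $n^{-1/4}$. Several of their dependent examples have the rate $n^{-1/(2\bar r)}$, where $\bar r=2(k-k_0+1)$ and $k_0$ is the true order (Zhang and Zhang, 2026). The minimax lower bounds of HYJ under algebraic independence are no larger than $n^{-1/4}$.

It is natural to expect that algebraic independence also restores the minimax rate $n^{-1/(4k-2)}$. We show that it does not. Even for linear experts, the best guarantee it can give is within six of the location-scale denominator $8k-4$.

### 1.1 Setting

We observe $n$ independent copies of $(X,Y)$. The covariate has a bounded density on a compact set $\mathcal X\subset\mathbb R^d$, and

$$Y\mid X=x\ \sim\ \sum_i\pi_i\,\mathcal N\big(h_1(x,\theta_{1i}),\,h_2^2(x,\theta_{2i})\big).$$

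The mixing measure $G=\sum_i\pi_i\delta_{(\theta_{1i},\theta_{2i})}$ belongs to $\mathcal O_k(\Omega)$, the set of probability measures with at most $k$ atoms in a compact set $\Omega=\Omega_1\times\Omega_2$. We write $p_G$ for the joint density. The integer $k\ge2$ is fixed.

### 1.2 Minimax risk in transportation distance

We study

$$R_n=\inf_{\widetilde G_n}\ \sup_{G\in\mathcal O_k(\Omega)}\mathbb E_G\,W_1(\widetilde G_n,G).$$

Every distance in Theorem 1 of HYJ dominates a constant multiple of $W_1$, so our lower bounds apply to those distances too.

### 1.3 Main contribution

For the linear analytic experts of Definition 1 below, we prove the following.

| Class of experts | Slowest minimax rate in the class |
|---|---|
| A nonzero square of a mean function lies in the span of the variance features | $n^{-1/(8k-4)}$, for every member |
| No nonzero square does | $n^{-1/(8k-6)}$ |
| No nonzero sum of squares does | $n^{-1/(8k-6)}$ |
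| Algebraically independent | between $n^{-1/(8k-10)}$ and $n^{-1/(8k-6)}$ |

The first row extends the known location-scale rate. The other three are, to our knowledge, new. Their lower bounds use experts constructed for the given $k$. We do not close the gap in the last row.

**Organization.** Section 2 sets up the conditions and the moment calculus. Sections 3 and 4 treat independent and dependent experts. Section 5 contains the main proofs and Section 6 a discussion. The appendices contain the remaining proofs.

**Notation.** We write $h$ for the Hellinger distance, $\|\cdot\|$ for the supremum norm on $\mathcal X$, and $\mathrm{He}_\ell$ for the monic Hermite polynomials of the standard normal law. Implicit constants may depend on $k$, the experts, $\Omega$ and the law of $X$. The coefficient of $t^\ell$ in a series $Q$ is $[t^\ell]Q$. The *order* of $Q$ is the least $\ell$ for which this coefficient is nonzero. Convergence of series is coefficientwise.

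## 2 Background

### 2.1 Problem setup

**Definition 1.** The experts are *linear analytic* if $\mathcal X$ is a box and

$$h_1(x,\theta_1)=\theta_1^\top\phi(x),\qquad h_2^2(x,\theta_2)=\psi_0(x)+\theta_2^\top\psi(x),$$

where $\phi,\psi,\psi_0$ are real analytic near $\mathcal X$. We require that the entries of $\phi$ be linearly independent, and likewise those of $\psi$. We also require that $\Omega$ have nonempty interior and that $h_2^2>0$ on $\mathcal X\times\Omega$.

Let $U$ and $V$ be the spans of the entries of $\phi$ and of $\psi$. Distinct parameters give functions that differ almost everywhere, so these experts are identifiable in the sense of HYJ. Their algebraic independence means that each of three lists is linearly independent:

- **(O.1)** the products $\phi_i\phi_j$ with $i\le j$, together with the entries of $\psi$;
- **(O.2)** the products $\psi_i\psi_j$ with $1\le i\le j$;
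- **(O.3)** the products $\phi_i\psi_j$ with $i,j\ge1$.

For general experts, $\phi$ and $\psi$ are replaced by $\nabla_{\theta_1}h_1$ and $\nabla_{\theta_2}h_2^2$ at each parameter. We use two weaker conditions:

- **(S.1)** no nonzero $u\in U$ has $u^2\in V$;
- **(S.2)** no nonzero sum of squares of elements of $U$ lies in $V$.

Clearly (O.1) implies (S.2), which implies (S.1). Condition (S.2) is a form of second-order identifiability (compare Do et al., 2022, Theorem 3.2), and it suffices for the pointwise rate.

**Proposition 1.** *Let the experts be linear analytic and satisfy (S.2). For each $G_0\in\mathcal O_k(\Omega)$ there is a constant $C(G_0)$ such that*

$$W_2^2(G,G_0)\le C(G_0)\,h(p_G,p_{G_0})\qquad\text{for all }G\in\mathcal O_k(\Omega).$$

The proof is in Appendix A.2. Proposition 3 of HYJ gives $h(p_{\widehat G_n},p_{G_0})=O_P(\sqrt{\log n/n})$ for the maximum likelihood estimator (MLE), whenever the experts are bounded and twice differentiable with variance bounded below. Hence under (S.2),

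$$W_2(\widehat G_n,G_0)=O_P\big((\log n/n)^{1/4}\big)\quad\text{at every fixed }G_0.\tag{1}$$

### 2.2 Conditional moments

Identify a parameter with the pair $z=(\mu,v)=(\theta_1^\top\phi,\theta_2^\top\psi)\in U\times V$. Up to constants, $W_1$ can be computed with the cost $\|\mu-\mu'\|+\|v-v'\|$. Define polynomials $H_\ell$ by

$$E_z(t)=\exp(t\mu+t^2v/2)=\sum_{\ell\ge0}H_\ell(\mu,v)\,t^\ell .$$

They satisfy, for real $\lambda$,

$$H_\ell(\lambda\mu,\lambda^2v)=\lambda^\ell H_\ell(\mu,v),\qquad \partial_vH_\ell=\tfrac12H_{\ell-2},\qquad H_\ell(\xi,-1)=\mathrm{He}_\ell(\xi)/\ell!.\tag{2}$$

For a finitely supported signed measure $\nu$ on $U\times V$, put

$$F_\nu=\int E_z\,d\nu(z)=\sum_\ell M_\ell(\nu)\,t^\ell,\qquad \|\nu\|_L=\max_{\ell\le L}\|M_\ell(\nu)\|.$$

Each $M_\ell(\nu)$ lies in a fixed finite-dimensional space $\mathcal A_\ell$ of analytic functions of $x$. The Gaussian moment generating function gives

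$$\mathbb E_G\big[H_\ell(Y,-\psi_0(X))\mid X\big]=M_\ell(G)(X).\tag{3}$$

Testing (3) against a basis of $\mathcal A_\ell$ and applying the Cauchy–Schwarz inequality yields

$$\|G-G'\|_L\lesssim h(p_G,p_{G'})\quad\text{for each fixed }L.\tag{4}$$

## 3 Algebraically independent expert functions

**Theorem 1.** *Let $k\ge2$.*

*(a) (Upper bound) All algebraically independent linear analytic experts satisfy $R_n\lesssim n^{-1/(8k-6)}$.*

*(b) (Minimax lower bound) There are algebraically independent linear analytic experts on $\mathcal X=[0,1]$, with $\dim U=\dim V=k-1$, such that*

$$R_n\gtrsim n^{-1/(8k-10)}.$$

The proof is in Section 5.3.

For $k\ge3$, part (b) rules out the rate $n^{-1/(4k-2)}$. With three components it gives $n^{-1/14}$ in place of $n^{-1/10}$. The same experts satisfy all the hypotheses of Theorem 1 of HYJ, and their MLE obeys (1).

The lower bound compares two measures with exactly $k$ atoms and the same fixed weights. They differ only in the signs of their means. It therefore remains valid when the order, the weights and the variance functions are all known.

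Part (a) needs some restriction on the experts, as the next example shows.

**Example 1.** Let $X$ be uniform on $[1,2]\cup[3,4]\cup[5,6]$. Let $u_1,u_2,u_3\in\mathbb R^2$ be unit vectors with sum zero, and let $e_i$ be a unit vector orthogonal to $u_i$. Fix an integer $b\ge1$. On the $i$th interval put

$$h_1(x,\theta_1)=\langle e_i,\theta_1\rangle+|\theta_1|^{2b}\big(\theta_1^{(1)}x+\theta_1^{(2)}x^2\big),\qquad h_2^2(x,\theta_2)=\theta_2x,$$

where $|\theta_1|\le1$ and $\theta_2\in[1,2]$.

**Proposition 2.** *These experts are identifiable and algebraically independent, and $R_n\gtrsim n^{-1/(4b+2)}$ for every $k\ge3$.*

The proof is in Appendix A.3. Since $b$ is arbitrary, the hypotheses of HYJ alone imply no minimax exponent that depends only on $k$.

## 4 Algebraically dependent expert functions

Among linear analytic experts, exactly one kind of dependence produces the location-scale rate.

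**Theorem 2.** *Let the experts be linear analytic and let $k\ge2$.*

*(a) If (S.1) fails, then $R_n\asymp n^{-1/(8k-4)}$.*

*(b) If (S.1) holds, then $R_n\lesssim n^{-1/(8k-6)}$.*

Part (a) gives the minimax rate for the experts in Theorems 2, 3, 4, 9 and 10 of HYJ, whenever $\mathcal X$ and $\Omega$ are as in Definition 1. Part (b) cannot be improved, even among experts with the pointwise rate (1).

**Theorem 3.** *For every $k\ge2$ there are linear analytic experts on $[0,1]$ that satisfy (S.2), and hence (1), for which*

$$R_n\asymp n^{-1/(8k-6)}.$$

Both proofs are in Section 5.3. The experts of Theorem 3 violate (O.1) through a single relation, whose quadratic part is indefinite. Positive weights cannot exploit such a relation at a fixed true atom. The difference of two mixing measures can.

## 5 Proofs of key results

A standard lemma reduces the theorems to statements about moments. It is proved in Appendix A.1.

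**Lemma 1.** *Let the experts be linear analytic, and let $r\ge1$ and $L$ be integers.*

*(a) If $W_1^r(G,G')\lesssim\|G-G'\|_L$ on $\mathcal O_k(\Omega)$, then $R_n\lesssim n^{-1/(2r)}$.*

*(b) Suppose two probability measures $G,G'$ on $U\times V$ have at most $k$ atoms each and different $\mu$-marginals. If $M_\ell(G-G')=0$ for all $\ell<r$, then $R_n\gtrsim n^{-1/(2r)}$.*

### 5.1 Uniform inverse bounds

**Proposition 3.** *For linear analytic experts and $G,G'\in\mathcal O_k(\Omega)$, put $D=\|G-G'\|_{4k-2}$. Then $W_1^{4k-2}(G,G')\lesssim D$. Under (S.1), $W_1^{4k-3}(G,G')\lesssim D$.*

We need three lemmas. The first adapts the sign-change argument of Kalai et al. (2010) to polynomial coefficients. It is proved in Appendix B.

**Lemma 2.** *Let $z_1,\dots,z_I$ be distinct points of $\mathbb R^2$. Let $\Psi=\sum_iP_iE_{z_i}$, where the real polynomials $P_i$ are not all zero, and let $N=\sum_iN_i$ with integers $N_i\ge0$.*

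*(a) If $\deg P_i\le2N_i-1$ for all $i$, then $\Psi$ has order at most $2N-1$.*

*(b) If $\deg P_i\le2N_i-2$ for all $i$, then $\Psi$ has order at most $2N-2$.*

When the points and coefficients are analytic functions of $x$, the lemma applies at almost every $x$. The same bounds therefore hold for the order of the function-valued series.

In this subsection, distances and diameters refer to the metric $\|\mu-\mu'\|+\|v-v'\|^{1/2}$. To *center* a measure is to translate one of its atoms to the origin. For atoms in a bounded set, this changes $\|\nu\|_L$ by a bounded factor. To *rescale* a centered measure of diameter $\delta$ is to apply $(\mu,v)\mapsto(\mu/\delta,v/\delta^2)$, which multiplies $M_\ell$ by $\delta^{-\ell}$. We omit the index of sequences.

**Lemma 3.** *Consider signed measures $\nu$ with $N$ atoms in a fixed bounded subset of $U\times V$.*

*(a) Take a sequence with $\|\nu\|_{2N-2}=1$ whose atoms converge to $I\ge2$ distinct points $\bar z_i$, with a cluster of $N_i$ atoms tending to $\bar z_i$. Choose an atom $z_i$ in each cluster. Write $F_\nu=\sum_iQ_iE_{z_i}$, where $Q_i$ is the series of cluster $i$ centered at $z_i$. Along a subsequence, each $Q_i$ converges to a polynomial $P_i$ in $t$ of degree at most $2N_i-2$.*

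*(b) Let $\nu'$ be $\nu$, or its restriction to a set of atoms at distance at least $\delta_0>0$ from the others. For every $\ell$,*

$$\|M_\ell(\nu')\|\le C_{\ell,\delta_0}\|\nu\|_{2N-2}.$$

*Proof.* We use induction on $N$, the case $N=1$ being clear. Take any sequence whose atoms behave as in (a). If cluster $i$ has diameter $\delta_i>0$, part (b) for the rescaled cluster gives

$$\|[t^\ell]Q_i\|\lesssim\max_{j\le2N_i-2}\delta_i^{\ell-j}\|[t^j]Q_i\|.$$

If $N_i=1$, then $Q_i$ is constant. Normalize $\nu$ so that the largest of the norms $\|[t^j]Q_i\|$ with $j\le2N_i-2$ equals one. Since $\delta_i\to0$, the higher coefficients tend to zero. Along a subsequence, therefore, $Q_i\to P_i$ with $\deg P_i\le2N_i-2$, and the $P_i$ are not all zero.

By Lemma 2(b), $\|\nu\|_{2N-2}$ then tends to a positive limit. This proves (a). It also shows that the ratio in (b) cannot tend to infinity along a sequence whose diameter is bounded below. Hence (b) holds when $\nu'\ne\nu$, and when the diameter is one.

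For $\nu'=\nu$ of diameter $\delta$, center and rescale. For $\ell>2N-2$ this gives $\|M_\ell\|\lesssim\max_{j\le2N-2}\delta^{\ell-j}\|M_j\|\lesssim\|\nu\|_{2N-2}$. For smaller $\ell$ there is nothing to prove. ∎

The next lemma is the key step. Under (S.1), nearly maximal cancellation forces the atoms to differ mainly in their variances.

**Lemma 4.** *Assume (S.1). Take a sequence of centered signed measures with $N\ge2$ atoms and diameter one, such that $\|M_{2N-2}(\nu)\|=1$ and $\|\nu\|_{2N-3}\to0$. Put*

$$\eta=\max\{\|M_\ell(\nu)\|:\ \ell\le2N-3,\ \ell\text{ odd}\}.$$

*Eventually, with constants that may depend on the sequence:*

*(i) $\|\mu-\mu'\|\lesssim\eta\,\|v-v'\|$ for any two atoms;*

*(ii) $\|M_\ell(\nu)\|\lesssim\eta$ for each odd $\ell$.*

*Proof.* We use induction on $N$. It suffices to show that every subsequence has a further subsequence on which the claims hold. We may thus use Lemma 3(a), with $z_1=0$. Write $z_i=(\mu_i,v_i)$ and $\bar z_i=(\bar\mu_i,\bar v_i)$.

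The limit $\Psi=\sum_iP_iE_{\bar z_i}$ has order $2N-2$. Each $P_i$ is nonzero and has degree exactly $2N_i-2$. Otherwise Lemma 2(a), with $N_i-1$ in place of $N_i$, would bound the order by $2N-3$.

**Step 1 – The limiting means vanish.** Work on an open set of $x$ where the points $\bar z_i(x)$ are distinct and where neither $[t^{2N-2}]\Psi$ nor the leading coefficient of any $P_i$ vanishes. Let a dot denote a partial derivative in $x$.

The constant term of $P_i$ is a limit of cluster masses, so it does not depend on $x$. Hence each of

$$\dot\Psi/t,\qquad\partial_t\Psi,\qquad\Psi,\qquad t\Psi$$

is a combination of the $E_{\bar z_i}$ with polynomial coefficients of degrees at most $2N_i-1$. The first has order at least $2N-3$. The others have orders $2N-3$, $2N-2$ and $2N-1$.

Subtracting multiples of the last three from the first, we reach order at least $2N$. By Lemma 2(a), the polynomial coefficients of the result vanish. So at each $x$ there are numbers $\alpha,\beta,\gamma$ such that, for every $i$,

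$$\Big(\dot{\bar\mu}_i-\alpha-\gamma\bar\mu_i+t\big(\tfrac12\dot{\bar v}_i-\beta-\gamma\bar v_i\big)\Big)P_i=\gamma\,\partial_tP_i-\dot P_i/t .$$

The right side has smaller degree than $P_i$, so the factor on the left is zero. Since $\bar z_1=0$, we get $\alpha=\beta=0$. Thus

$$\dot{\bar\mu}_i=\gamma\bar\mu_i,\qquad\dot{\bar v}_j=2\gamma\bar v_j\qquad\text{for all }i,j.$$

Suppose some $\bar\mu_i\neq0$. Then each $\bar v_j/\bar\mu_i^2$ is locally constant, so $\bar v_j$ is a multiple of $\bar\mu_i^2$ by analyticity. Condition (S.1) forces $\bar v_j=0$ for all $j$.

But then, as a function of $t$, $\Psi$ is a nonzero solution of a constant-coefficient differential equation of order $\sum_i(2N_i-1)\le2N-2$. It cannot vanish to order $2N-2$. Hence every $\bar\mu_i$ is zero, and the $\bar v_i$ are distinct.

**Step 2 – Control within clusters.** Let $\sigma$ be the largest of the norms $\|\mu_i\|$ and $\|[t^j]Q_i\|$, over all $i$ and all odd $j\le2N_i-3$.

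Suppose cluster $i$ has $N_i\ge2$ atoms and diameter $\delta_i\to0$. Since $\|[t^{2N_i-2}]Q_i\|\asymp1$, the rescaled and normalized cluster satisfies the hypotheses of the lemma. Its value of $\eta$ is $O(\delta_i\sigma)$. Applying the induction hypothesis and undoing the scaling gives

$$\begin{aligned}\|\mu-\mu'\|&\lesssim\sigma\|v-v'\|&&\text{within the cluster},\\ \|[t^\ell]Q_i\|&\lesssim\delta_i^{\,\ell-2N_i+3}\sigma&&\text{for odd }\ell\ge2N_i-1.\end{aligned}\tag{5}$$

If $\sigma=0$ along a subsequence, all means vanish there and both claims hold. So assume $\sigma>0$.

**Step 3 – The odd part.** The part of $F_\nu$ that is odd in $t$ equals

$$\sum_i\big(Q_i^{\rm odd}\cosh(t\mu_i)+Q_i^{\rm even}\sinh(t\mu_i)\big)e^{t^2v_i/2}.$$

By Step 1 and (5), after division by $\sigma$ it converges along a subsequence to

$$t\sum_i\big(T_i+u_iP_i^{\rm even}\big)e^{t^2\bar v_i/2}.\tag{6}$$

Here $u_i=\lim\mu_i/\sigma$, so $u_1=0$. Each $T_i$ is a polynomial in $t^2$ of degree at most $N_i-2$, and the $T_i$ and $u_i$ are not all zero.

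Since $P_i^{\rm even}$ has degree exactly $N_i-1$ in $t^2$, the polynomials in (6) are not all zero. For almost every $x$, the sum in (6) is therefore a nonzero solution of a constant-coefficient equation of order $N-1$ in the variable $t^2$. So (6) has order at most $1+2(N-2)=2N-3$ in $t$.

It follows that $\sigma\lesssim\eta$, and the convergence to (6) gives (ii). Within a cluster, (i) follows from (5). Between clusters, it follows because every mean is $O(\sigma)$ and $\|v-v'\|\asymp1$. ∎

*Proof of Proposition 3.* We use a cluster tree, as Heinrich and Kahn (2018) do. Put $N=2k$, and let $S$ be the support of $\nu=G-G'\neq0$.

Any subset $J\subset S$ of diameter $\delta_J>0$ splits into two parts at distance at least $\delta_J/N$. Splitting repeatedly gives a tree with root $S$ and singleton leaves. Let $\nu_J$ be the restriction of $\nu$ to an internal node $J$, centered and rescaled.

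Fix $L\in\{2N-3,2N-2\}$ and suppose that

$$\|\nu_J\|_{2N-2}\lesssim\|\nu_J\|_L\quad\text{at every internal node }J.\tag{7}$$

Put $A_J=\delta_J^L\|\nu_J\|_L$. For a child $J'$ of $J$, Lemma 3(b) and (7) give

$$\delta_J^{L-\ell}\|M_\ell(\nu|_{J'})\|\lesssim A_J\qquad(\ell\le L),$$

where we center at an atom of $J'$. Thus $A_{J'}\lesssim A_J$ when $J'$ is internal. Iterating and taking $\ell=0$, we obtain $|\nu(J')|\lesssim\min(1,A_S\delta_J^{-L})$.

Choose an atom $z_J$ in each node. Since $\nu(S)=0$, every function $g$ satisfies

$$\int g\,d\nu=\sum\nu(J')\big(g(z_{J'})-g(z_J)\big),$$

where the sum is over the edges of the tree. Let $e_J$ be the diameter of $J$ for the cost defining $W_1$. Kantorovich duality gives

$$W_1(G,G')\lesssim\sum_Je_J\min(1,A_S\delta_J^{-L}).\tag{8}$$

As $e_J\lesssim\delta_J$ and $A_S\lesssim D$, we conclude that $W_1^L\lesssim D$. For $L=2N-2$, condition (7) is trivial, which proves the first claim.

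Now assume (S.1), and suppose $W_1^{2N-3}/D\to\infty$ along a sequence. Center $\nu$ and put

$$\delta=\delta_S,\qquad a=\|M_{2N-2}(\nu)\|\lesssim D,\qquad b=\max_{\ell\le2N-3}\delta^{2N-2-\ell}\|M_\ell(\nu)\|\lesssim\delta D .$$

For $L=2N-3$, Lemma 3(b) gives (7) at every node with fewer than $N$ atoms. So (7) must fail at the root along every subsequence. That is, $|S|=N$ eventually and $b/a\to0$.

Lemma 4(i), applied to a multiple of $\nu_S$, now gives $\|\mu-\mu'\|\lesssim\frac b{a\delta}\|v-v'\|$ on $S$. Hence

$$e_J\lesssim K\delta_J^2,\qquad K=1+\frac b{a\delta}\lesssim\min\Big(\frac1\delta,\frac Da\Big).$$

Put $u=a^{1/(2N-2)}$. Then $u\lesssim\delta$, because $\nu$ has bounded total variation. Use (8) with $L=2N-2$, for which $A_S=a$. It gives $W_1\lesssim Ku^2$. Therefore

$$W_1\lesssim u\qquad\text{and}\qquad W_1\lesssim Du^{-(2N-4)}.$$

Together these imply $W_1^{2N-3}\lesssim D$, a contradiction. ∎

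### 5.2 Surfaces of moment-matching configurations

For the lower bounds we need Gaussian mixtures with fixed weights whose moments match at every $x$. Their means and variances must also vary enough with $x$ to avoid the forbidden relations. We build two families at once, indexed by $\tau\in\{1,2\}$. The case $\tau=1$ controls all moments, and the case $\tau=2$ only the odd ones.

In this subsection the index $\ell$ runs over $1,1+\tau,1+2\tau,\dots$. Put $m_0=4-\tau$, and for $m\ge m_0$ put

$$r=3+2\tau(m-m_0),\qquad s=r+\tau.$$

A configuration is a vector $z=(\mu_j,v_j)_{j\le m}$ of real numbers with $v_1=0$. If $\tau=1$, we also require $\mu_1=0$. For real weights $c_j$, define

$$\Phi_\ell(z)=\sum_{j\le m}c_jH_\ell(\mu_j,v_j).$$

The map $\Phi=(\Phi_\ell)_{\ell\le s}$ has as many components as $z$ has free coordinates. If $\tau=1$, it does not involve $c_1$. Consider three lists of distinct monomials, with indices in $\{m_0,\dots,m\}$:

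$$\mathcal L_2=\{\mu_i\mu_j,\ v_j\},\qquad\mathcal L_3=\{\mu_iv_j\},\qquad\mathcal L_4=\{v_iv_j\}.$$

Call $(c,z^*)$ *admissible* if the following conditions hold.

- **(C.1)** $\Phi(z^*)=(0,\dots,0,y^*)$ with $y^*\ne0$, and the Jacobian of $\Phi$ at $z^*$ is nonsingular.
- **(C.2)** On the germ at $z^*$ of the surface $\mathcal M=\{\Phi_\ell=0\text{ for }\ell<r\}$, the list $\mathcal L_2$ is linearly independent. If $\tau=2$, so are $\mathcal L_3$ and $\mathcal L_4$.

There are admissible pairs with $m=m_0$.

*For $\tau=1$*, take $c_2=c_3=1$ with atoms $(-1,-1)$ and $(1,-1)$. Then $\Phi(z^*)=(0,0,0,-1/6)$. A null vector $(\dot\mu,\dot v)$ of the Jacobian would make $\sum_{j=2,3}(\dot\mu_j+t\dot v_j/2)E_{z_j}$ vanish to order four, which Lemma 2(a) excludes. The functions $\mu_3,v_3$ are coordinates on $\mathcal M$, so (C.2) holds.

*For $\tau=2$*, take $c=(2,1)$ with atoms $(-1,0)$ and $(2,-1)$. Then $\Phi(z^*)=(0,0,-1/6)$. The surface $\mathcal M$ is a plane with coordinates $\mu_2,v_2$, so (C.2) holds. On this plane,

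$$\Phi_3=\mu_2^3/8+\mu_2v_2/2.\tag{9}$$

Thus $d\Phi_3\neq0$ on $\mathcal M$ at $z^*$. Dilating $z^*$ preserves $\Phi_1=\Phi_3=0$ and changes $\Phi_5$ to first order, so the Jacobian is nonsingular.

**Lemma 5.** *Let $(c,z^*)$ be admissible with $m$ atoms. For every sufficiently small $c_{m+1}\ne0$, of either sign, there is an admissible pair with weights $(c,c_{m+1})$. Its first $m$ atoms tend to $z^*$ as $c_{m+1}\to0$.*

*Proof.* Let $Z$ be the analytic local inverse of $\Phi$, defined on an open cube $B$ of half-width $\omega$ about $(0,\dots,0,y^*)$. Write $c_{m+1}=\pm\epsilon^r$ with $\epsilon>0$. For a new atom $\zeta\in\mathbb R^2$, define

$$\Gamma(\zeta)=\Big(Z\big((-c_{m+1}H_\ell(\zeta))_{\ell\le s}\big),\ \zeta\Big)$$

on the open set $\mathcal D$ where the argument of $Z$ lies in $B$. Let primes refer to the enlarged system. Then $\Gamma$ parametrizes exactly those solutions of $\Phi'_\ell=0$, $\ell\le s$, whose old atoms lie in $Z(B)$. These are the equations of $\mathcal M'$.

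We will verify (C.1) at one point of $\mathcal D$, and verify linear independence at a distant place in the same connected component.

We use classical facts about Hermite polynomials (Szegő, 1975, Section 3.3). Their zeros are real and simple. Between consecutive zeros of $\mathrm{He}_s$ lies a zero of every Hermite polynomial of higher degree. The polynomials $\mathrm{He}_j$ and $\mathrm{He}_{j+1}$ have no common zero. By the three-term recurrence, $\mathrm{He}_j$ and $\mathrm{He}_{j+2}$ have no common zero other than $0$.

Since $s\ge4$, we can choose an open interval $I$ between consecutive zeros of $\mathrm{He}_s$ on which $-c_{m+1}\mathrm{He}_s$ has the sign of $y^*$. Let $\xi_1\neq0$ be an endpoint of $I$, and let $\xi^*\in I$ be a zero of $\mathrm{He}_{s+\tau}$. If $\tau=2$, then $s$ is odd, so $\xi^*\ne0$. In both cases,

$$\mathrm{He}_{s+2\tau}(\xi^*)\ne0,\qquad\mathrm{He}_r(\xi_1)\ne0,\qquad\mathrm{He}_{s-2}(\xi_1)\ne0.\tag{10}$$

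The equation $-c_{m+1}H_s(\zeta)=y^*$ holds along the curve

$$\zeta=(\lambda\xi,-\lambda^2),\qquad\lambda=\Big(\frac{s!\,|y^*|}{\epsilon^r|\mathrm{He}_s(\xi)|}\Big)^{1/s},\qquad\xi\in I.\tag{11}$$

**Step 1 – The new base point.** Put $\Lambda=\epsilon^{-r/s}$ and write $\zeta=(\Lambda\hat\mu,\Lambda^2\hat v)$. In the variables $\hat\zeta=(\hat\mu,\hat v)$, the curve (11) does not depend on $\epsilon$. Moreover,

$$c_{m+1}H_\ell(\zeta)=\pm\Lambda^{\ell-s}H_\ell(\hat\zeta).$$

On a fixed neighborhood of the point with $\xi=\xi^*$, the old atoms of $\Gamma$ are therefore defined and bounded in $C^1$ as $\epsilon\to0$. On that neighborhood,

$$\big(\Lambda^{-\tau}\Phi'_{s+\tau},\ \Lambda^{-2\tau}\Phi'_{s+2\tau}\big)\circ\Gamma\ \longrightarrow\ \pm(H_{s+\tau},H_{s+2\tau})\quad\text{in }C^1.$$

The first limit changes sign along the curve at $\xi^*$. So $\Phi'_{s+\tau}\circ\Gamma$ vanishes at a point $\zeta_\epsilon$ of (11) whose parameter $\xi$ tends to $\xi^*$. By (10), $\Phi'_{s+2\tau}\circ\Gamma$ is nonzero there.

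In the coordinates $(\xi,\lambda/\Lambda)$, the Jacobian of the limiting pair at $\xi^*$ is triangular with nonzero diagonal. Hence the last two equations have a nonsingular Jacobian along $\mathcal M'$. The earlier equations have a nonsingular Jacobian in the old atoms. This proves (C.1) at $\Gamma(\zeta_\epsilon)$. The old atoms of this point tend to $Z(0,\dots,0,y^*)=z^*$.

**Step 2 – Moving to a larger scale.** Fix a small constant $\lambda_0\in(0,1)$. On (11), whenever $\lambda\le\lambda_0/\epsilon$ and $\ell\le r$,

$$|c_{m+1}H_\ell(\zeta)|\le C\epsilon^{r-\ell}\lambda_0^\ell<\omega/2 .$$

Such points lie in $\mathcal D$. At $\zeta_\epsilon$ we have $\lambda\asymp\epsilon^{-r/s}=o(1/\epsilon)$, while $\lambda\to\infty$ as $\xi\to\xi_1$. We can therefore follow (11) inside $\mathcal D$ from $\zeta_\epsilon$ toward $\xi_1$ until $\lambda=\lambda_0/\epsilon$. At that endpoint $|\mathrm{He}_s(\xi)|\asymp\epsilon^\tau$, so $\xi\to\xi_1$.

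Near the endpoint, write $\zeta=(a/\epsilon,b/\epsilon^2)$ and $y=-c_{m+1}H_s(\zeta)$, so that $H_s(a,b)=\mp\epsilon^\tau y$. Let $(a,y)$ range over a fixed small box about $(\lambda_0\xi_1,y^*)$. By (2), (10) and the implicit function theorem,

$$b=-a^2/\xi_1^2+\kappa\,\epsilon^\tau y\,a^{2-s}+O(\epsilon^{2\tau}),\qquad\kappa\ne0.$$

The argument of $Z$ tends uniformly to $(0,\dots,0,\kappa'a^r,y)$, where $\kappa'\neq0$ by (10). For small $\epsilon$, this patch lies in $\mathcal D$ and contains the endpoint.

Any linear relation on the germ of $\mathcal M'$ at $\Gamma(\zeta_\epsilon)$ continues analytically to the patch. It thus suffices to prove linear independence on the patch.

**Step 3 – Linear independence.** Use $(w,y)=(\Phi_r,\Phi_s)$ as coordinates on $\mathcal M$. Each old $\mu_j$ and $v_j$ is then an analytic function on the square $|w|<\omega$, $|y-y^*|<\omega$. On the patch, the old coordinates converge uniformly to these functions evaluated at $(\kappa'a^r,y)$. The new coordinates satisfy

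$$\epsilon\mu_{m+1}=a,\qquad\epsilon^2v_{m+1}\to-a^2/\xi_1^2,\qquad\epsilon^{2-\tau}\big(v_{m+1}+\mu_{m+1}^2/\xi_1^2\big)\to\kappa\,y\,a^{2-s}.$$

After invertible linear changes within each list, the enlarged lists converge to the following, where $m_0\le j\le m$:

$$\begin{aligned}
\mathcal L_2':&\quad\mathcal L_2;\quad\{a\mu_j\};\quad a^2;\quad y\,a^{2-s},\\
\mathcal L_3':&\quad\mathcal L_3;\quad\{av_j\};\quad\{a^2\mu_j\};\quad a^3,\\
\mathcal L_4':&\quad\mathcal L_4;\quad\{a^2v_j\};\quad a^4 .
\end{aligned}$$

A linear relation in one of these lists continues analytically toward $a=0$, where we expand it in a Laurent series. The function $ya^{2-s}$ is the only one with a pole, so its coefficient is zero.

The old functions involve only powers of $a^r$. The remaining groups in a list therefore involve distinct residue classes of exponents modulo the odd number $r\ge3$. The one exception is $\mathcal L_3'$ with $r=3$, which is needed only for $\tau=2$ and $m=2$. There $a^3$ is a multiple of $w=\Phi_3$, which is independent of $\mathcal L_3=\{\mu_2v_2\}$. Indeed, if the coefficient of $\mu_2^3$ in $\Phi_3$ were zero, then $c_1^2=c_2^2$, and $\Phi_1=\Phi_3=0$ would force $\Phi_5=0$, contrary to (C.1). For our starting pair the independence is visible in (9).

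Each group is linearly independent by (C.2). For this, note that independence of $\mathcal L_2$ implies independence of the $\mu_j$, and also of the $v_j$. So the required limiting lists are independent. Linear independence persists under small uniform perturbations, which gives (C.2) for small $\epsilon$. ∎

We now turn an admissible surface into functions of a covariate. Choose finitely many points of the coordinate square of $\mathcal M$ at which each required list has an evaluation matrix of full column rank. Join them by a path in the square. Approximate this path by a polynomial path defined on $[0,1]$, closely enough to stay in the square and preserve the ranks.

We obtain analytic functions $\mu_j(x),v_j(x)$ on $[0,1]$ for which the lists in (C.2) are linearly independent and

$$\sum_{j\le m}c_jH_\ell(\mu_j(x),v_j(x))=0\qquad\text{for }\ell=1,1+\tau,\dots,r-\tau.\tag{12}$$

### 5.3 Proofs of Theorems 1–3

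All the upper bounds follow from Proposition 3 and Lemma 1(a), since (O.1) and (S.2) each imply (S.1). In the two constructions that follow, $\psi_0=1$ and $\Omega$ is a small box about the origin.

**Theorem 1(b).** Apply Lemma 5 repeatedly with $\tau=2$ and positive weights, up to $m=k$. Then $r=4k-5$. Put

$$\phi=(\mu_2,\dots,\mu_k),\qquad\psi=(v_2,\dots,v_k).$$

Independence of $\mathcal L_2$, $\mathcal L_4$ and $\mathcal L_3$ is exactly (O.1), (O.2) and (O.3). Equation (12) with $\ell=1$ shows that $\mu_1\in U$. With $\pi_j=c_j/\sum_ic_i$, define

$$G=\sum_j\pi_j\delta_{(\mu_j,v_j)},\qquad G'=\sum_j\pi_j\delta_{(-\mu_j,v_j)}.$$

The even moments agree by (2). The odd moments below $4k-5$ vanish by (12).

The $\mu$-marginals differ, because $-\mu_2$ is none of the $\mu_j$. Indeed, $\mu_2,\dots,\mu_k$ form a basis of $U$, and $\mu_1$ has coefficient $-1/2$ on $\mu_2$. Lemma 1(b) gives $R_n\gtrsim n^{-1/(8k-10)}$. ∎

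**Theorem 3.** Apply Lemma 5 repeatedly with $\tau=1$, up to $m=2k$. Then $r=4k-3$. Choose $k-2$ of the added weights positive and $k-1$ negative, with total absolute value below $1/2$. Set $c_1=-\sum_{j\ge2}c_j<0$. There are then $k$ weights of each sign, and they sum to zero.

Let $U$ and $V$ be the spans of the functions $\mu_j$ and $v_j$. Let $G$ and $G'$ be the normalized positive and negative parts of $\sum_jc_j\delta_{(\mu_j,v_j)}$. By (12), their moments below $4k-3$ agree.

The functions $\mu_3,\dots,\mu_{2k}$ form a basis of $U$, while $\mu_1=0$. So $\mu_3$ is a mean of $G$ and not of $G'$. Lemma 1(b) gives $R_n\gtrsim n^{-1/(8k-6)}$.

It remains to verify (S.2). Let $q$ be the form $\sum_jc_j\mu_j^2$ on the subspace $\{\mu_1=0,\ \sum_jc_j\mu_j=0\}$ of $\mathbb R^{2k}$. On the whole space this form has signature $(k,k)$, and the vector $\mathbf 1$ is isotropic. The subspace is isometric to $\mathbf 1^\perp/\mathbb R\mathbf 1$. Hence $q$ has signature $(k-1,k-1)$ and is indefinite.

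By (12) with $\ell=2$, the space $V$ is spanned by $q(\mu)$ and $v_3,\dots,v_{2k}$. Since $\mathcal L_2$ is independent, a quadratic form in $\mu_3,\dots,\mu_{2k}$ that lies in $V$ is a multiple of $q$. If it is positive semidefinite, it is zero. This is (S.2). ∎

**Theorem 2(a).** Let $u\in U$ be nonzero with $u^2\in V$. Use the weights from the preceding proof, together with the numerical base point $z^*$, where $\Phi_\ell(z^*)=0$ for all $\ell\le4k-3$. By Lemma 5 we may arrange that $\mu_3^*\ne0$.

By (2), the signed measure $\sum_jc_j\delta_{(\mu_j^*u,\,v_j^*u^2)}$ has vanishing moments below $4k-2$. Its $\mu$-marginal gives mass at least $1/2$ to $\mu_3^*u$. Apply Lemma 1(b) with $r=4k-2$ to its normalized positive and negative parts. ∎

## 6 Discussion

For linear analytic experts, excluding sums of squares restores the pointwise rate $n^{-1/4}$. In the worst case it improves the minimax denominator only from $8k-4$ to $8k-6$. Full algebraic independence can improve it by at most four more.

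The reason is that (O.1)–(O.3) concern derivatives of the density of order at most two. The experts of Theorem 1(b) with $k\ge3$ satisfy relations of higher order. The first of these is $\sum_jc_j(\mu_j^3+3\mu_jv_j)=0$, which none of the three conditions excludes.

Three questions remain. First, the exact worst case under (O.1)–(O.3) lies between $8k-10$ and $8k-6$, and we have not determined it. Second, our features are algebraic functions whose number grows with $k$. We do not know whether polynomial features, or one fixed pair of experts as $k$ grows, can be as slow. Third, it would be useful to know whether adding a fixed number of higher-order conditions restores the rate $n^{-1/(4k-2)}$ for all $k$.

## Appendix A. Remaining proofs

### A.1 Proof of Lemma 1

(a) For each $\ell\le L$, take a basis of $\mathcal A_\ell$ that is orthonormal under the law of $X$. By (3), the coordinate of $M_\ell(G)$ along a basis function $\chi$ is the expectation of $H_\ell(Y,-\psi_0(X))\chi(X)$. Its sample mean has variance $O(1/n)$, uniformly in $G$.

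Let $\widetilde G_n\in\mathcal O_k(\Omega)$ minimize the distance between the model coordinates and these sample means. The triangle inequality gives $\mathbb E_G\|\widetilde G_n-G\|_L\lesssim n^{-1/2}$. The inverse bound and Jensen's inequality finish the proof.

(b) Let $z^0$ be an interior point of $\Omega$. Let $G_\epsilon$ and $G'_\epsilon$ be the images of $G$ and $G'$ under $(\mu,v)\mapsto z^0+(\epsilon\mu,\epsilon^2v)$. For small $\epsilon$ they lie in $\mathcal O_k(\Omega)$, and $W_1(G_\epsilon,G'_\epsilon)\gtrsim\epsilon$.

At each $x$, standardize $Y$ by the mean and variance of $z^0$. By (2), this preserves the matching of moments. The density of $\mathcal N(\epsilon\mu,1+\epsilon^2v)$ has Taylor coefficients $H_\ell(\mu,v)\mathrm{He}_\ell(y)\varphi(y)$ in $\epsilon$, where $\varphi$ is the standard normal density.

For small $\epsilon$ and bounded $(\mu,v)$, this density is at least $ce^{-0.55y^2}$. Its $r$th derivative in $\epsilon$ is at most $Ce^{-0.45y^2}$ in absolute value. The two conditional densities therefore differ by at most $C\epsilon^re^{-0.45y^2}$, so $\chi^2(p_{G_\epsilon},p_{G'_\epsilon})\lesssim\epsilon^{2r}$. Take $\epsilon$ to be a small multiple of $n^{-1/(2r)}$ and apply Le Cam's two-point bound. ∎

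### A.2 Proof of Proposition 1

Put $D=\|G-G_0\|_{4k-2}$. By (4), it suffices to rule out a sequence with $W_2^2(G,G_0)/D\to\infty$. Pass to a subsequence on which the atoms converge, and group the atoms of $G-G_0$ by their limits. By Lemma 3(b), each moment of each group is $O(D)$. In particular, each group has signed mass $O(D)$.

For a group at an atom of $G_0$, translate that atom to the origin. The second and fourth moments give

$$\Big\|\sum_j\pi_j(\mu_j^2+v_j)\Big\|\lesssim D,\qquad\Big\|\sum_j\pi_j(\mu_j^4+6\mu_j^2v_j+3v_j^2)\Big\|\lesssim D.$$

The positive semidefinite matrices of trace one form a compact set. Hence (S.2) gives

$$\sum_j\pi_j\|\mu_j\|^2\lesssim\operatorname{dist}\Big(\sum_j\pi_j\mu_j^2,\ V\Big)\lesssim D.$$

The fourth moment and the equivalence of norms on $V$ then give $\sum_j\pi_j\|v_j\|^2\lesssim D$. Together these bounds imply $W_2^2(G,G_0)\lesssim D$, a contradiction. ∎

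### A.3 Proof of Proposition 2

If $h_1(\cdot,\theta)=h_1(\cdot,\theta')$ on a set of positive measure, then $|\theta|^{2b}\theta=|\theta'|^{2b}\theta'$, so $\theta=\theta'$. The corresponding statement for $h_2$ is clear. The experts are therefore identifiable.

On the $i$th interval, $\nabla_{\theta_1}h_1$ is a polynomial in $x$ with constant term $e_i$, and $\partial_{\theta_2}h_2^2=x$. A relation $\nabla h_1^\top B\,\nabla h_1+\alpha x=0$ with $B$ symmetric forces $e_i^\top Be_i=0$ in three distinct directions. So $B=0$ and $\alpha=0$, which is (O.1). A relation $x\langle w,\nabla h_1\rangle=0$ forces $w=0$ in the same way, which is (O.3). Condition (O.2) is immediate.

The lower bound uses the hexagonal switching configuration familiar from discrete tomography. Let $G^\pm$ be uniform on the three points $(\pm\epsilon u_j,1)$. For each $i$, the numbers $\langle e_i,u_j\rangle$ form the symmetric set $\{0,\pm\sqrt3/2\}$.

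At every $x$, the component means of $G^+$ and $G^-$ can thus be matched to within $O(\epsilon^{2b+1})$. Convexity of $h^2$ gives $h(p_{G^+},p_{G^-})\lesssim\epsilon^{2b+1}$, while $W_1(G^+,G^-)\asymp\epsilon$. Le Cam's bound completes the proof. ∎

## Appendix B. Auxiliary result: proof of Lemma 2

Discard the zero polynomials and write $z_i=(a_i,b_i)$. Multiplying $\Psi$ by $e^{Tt^2/2}$ does not change its order, so we may assume all $b_i>0$. Then $\Psi$ is the two-sided Laplace transform of

$$f=\sum_iP_i(-\partial)\varphi_{a_i,b_i},$$

where $\varphi_{a,b}$ is the $\mathcal N(a,b)$ density. Comparing the growth of the terms as $t\to\infty$ shows that $\Psi\ne0$, so $f\neq0$.

If $f$ has $S$ sign changes, multiply it by the polynomial of degree $S$ that vanishes at them. The product has constant sign, so some moment of $f$ of order at most $S$ is nonzero. It therefore suffices to bound $S$.

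Build $f$ in order of decreasing $b_i$. At each level, add the distributions $P_i(-\partial)\delta_{a_i}$ of that level. Then convolve with a Gaussian whose variance is the gap to the next level, or to zero after the last one. Gaussian convolution does not increase the number of sign changes (Karlin, 1968), and neither do pointwise limits.

By finite differences, $P_i(-\partial)\delta_{a_i}$ is a limit of measures with $\deg P_i+1$ masses of alternating signs at $a_i,a_i+\varepsilon,a_i+2\varepsilon,\dots$. We count with these measures, and let $\varepsilon\to0$ after each convolution.

The first level has at most $\sum(\deg P_i+1)-1$ sign changes, where the sum is over that level. This is at most $\sum2N_i-1$ in case (a), and at most $\sum2N_i-2$ in case (b).

At a later level, the function already built is analytic and nonzero, so it has constant sign just to the right of $a_i$. Masses of that sign add no sign change. There are at most $N_i$ masses of the opposite sign, and each adds at most two. Summing over the levels gives $S\le2N-1$ in case (a) and $S\le2N-2$ in case (b). ∎
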